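\documentclass[11pt]{article}

\usepackage[margin=20truemm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\te}{\tilde{\eta}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Uniqueness of Firth's modified estimates in binomial regression models\\ for almost every design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firth's modified estimate in logistic regression maximizes the likelihood penalized by Jeffreys' prior.
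When the design matrix has full column rank, the set of maximizers is known to be nonempty and bounded.
However, the penalized log-likelihood need not be concave, and this result does not say whether it determines a single estimate.
We prove that, outside a closed null set of designs, the maximizer is unique for every response vector, separated or not.
More strongly, the modified score equation has finitely many solutions, and no two of them have the same penalized likelihood.
This holds for $n$ observations and any number $p\le n$ of parameters, with or without an intercept, except that we require $n\ge8$ when the model has an intercept and one slope.
The maximizer remains unique when other covariates are held fixed and at least one is continuous.
For binary responses and $n\ge5p-1$, three observations of each pattern of the fixed covariates suffice, and two do not.
We also obtain a uniqueness result for the probit and complementary log-log links.
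\end{abstract}

\section{Introduction}
\label{sec:intro}

Maximum likelihood estimation in logistic regression breaks down when the data are separated \citep{AA84}.
A standard remedy, recommended by \citet{HS02}, is the bias reduction method of \citet{Firth93}.
Its estimate can be described either as a solution of a modified score equation or as a maximizer of the likelihood penalized by Jeffreys' prior.
For either description to define an estimator, one needs to know that the estimate exists and how many candidates there are.

The question of existence is settled.
\citet{KF21} showed that the penalty diverges along paths going to infinity and deduced the finiteness of the estimate.
\citet{OT23} proved that the divergence is uniform.
Their Theorem 1 states that, if the design matrix has full column rank, the set of maximizers is nonempty and bounded.
Both papers also treat other link functions, for which Jeffreys' prior had been studied by \citet{CIK08}.
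The penalty has since been adapted to mixed models \citep{SK23} and to generalized estimating equations \citep{Tou26}.

These results do not give uniqueness.
Without the penalty, uniqueness comes from the concavity of the log-likelihood; see \citet{SHR26} for a recent general treatment.
\citet[Theorem 2]{KF21} showed that the penalty is concave in the vector of success probabilities, but a regression model does not in general form a convex set of such vectors.
As a function of the regression coefficients, the penalized log-likelihood can have several global maximizers (Proposition \ref{prop:example} below).
\citet{Cox20} gave a general criterion for the almost sure uniqueness of a nonconvex optimum.
It requires that the derivative of the objective with respect to the continuously distributed data distinguish competing optimizers.
In our problem the responses are discrete, and the derivative with respect to the covariates is the sum of two terms, whose differences between two optimizers might cancel.

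We strengthen the conclusion of \citet{OT23} from a bounded set to a single point for almost every design.
We assume nothing about the responses, the amount of information or the number of local maximizers.
The proof has two main steps.
First, a construction from the proof of the functional Schanuel conjecture by \citet{Ax71} shows that, if two stationary points are tied on an open set of designs, the two terms just mentioned must agree separately.
Second, the Gauss--Markov theorem turns one of these terms into a strictly concave minorant of the penalized log-likelihood that touches it at both points.
Section \ref{sec:logistic} treats the logistic model, including designs with fixed columns, and Section \ref{sec:other} treats two other link functions.

\section{Uniqueness guarantee in the logistic regression case}
\label{sec:logistic}

Let $y_i\in\{0,\dots,m_i\}$ be the number of successes in $m_i\ge1$ trials with covariate vector $x_i\in\R^p$ ($i=1,\dots,n$), where $n\ge p$.
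Put $X=(x_1,\dots,x_n)^{\top}$, $\eta=X\beta$, $\pi_i=e^{\eta_i}/(1+e^{\eta_i})$ and $w_i=w(\eta_i)$, where $w(t)=1/(2+2\cosh t)$.
With $M=\diag(m_i)$, $W(\beta)=\diag(w_i)$ and $J(\beta)=X^{\top}MW(\beta)X$, the penalized log-likelihood is
\begin{equation}
\label{eq:pll}
 l^*(\beta)=l(\beta)+\frac12\log|J(\beta)|,
 \qquad
 l(\beta)=\sum_{i=1}^n\{y_i\log\pi_i+(m_i-y_i)\log(1-\pi_i)\}.
\end{equation}
Its stationary points are the solutions of the modified score equation $X^{\top}r=0$, where
\begin{equation}
\label{eq:r}
 r_i=y_i-m_i\pi_i+h_i\left(\tfrac12-\pi_i\right),
 \qquad
 h_i=m_iw_i\,x_i^{\top}J(\beta)^{-1}x_i.
\end{equation}
The leverages $h_i$ lie in $[0,1]$ and sum to $p$.

We write $X=(X_0,Z)$.
The block $X_0\in\R^{n\times(p-s)}$ is fixed, has full column rank and may be empty.
It holds, for example, the intercept and the categorical covariates.
The block $Z=(z_1,\dots,z_n)^{\top}\in\R^{n\times s}$, with $s\ge1$, holds the continuous covariates.
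We denote by $\gamma\in\R^s$ the last $s$ coordinates of $\beta$ and by $1_n$ the column of ones.
Our main result is as follows.

\begin{theorem}
\label{the:main}
Assume one of the following conditions:
\begin{itemize}
\item[\textup{(a)}] $X_0$ is empty;
\item[\textup{(b)}] $X_0=1_n$, and either $p\ge3$ or $n\ge8$;
\item[\textup{(c)}] $n\ge5p-2$, and $X_0$ keeps full column rank after the deletion of any $4p-1$ rows;
\item[\textup{(d)}] $n\ge5p-1$, all $m_i$ equal $1$, and every row of $X_0$ occurs at least three times.
\end{itemize}
Then there is a closed set $\cN\subset\R^{n\times s}$ of Lebesgue measure zero such that, for every $Z\notin\cN$ and every $y$, the set $\argmax_{\beta\in\R^p}l^*(\beta)$ consists of exactly one point.
Moreover, $l^*$ has finitely many local maximizers and takes distinct values at them.
Under \textup{(a)}, \textup{(b)} or \textup{(d)}, the last statement holds for all stationary points.
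\end{theorem}

In particular, if $Z$ has a conditional density given $X_0$, Firth's modified estimate is unique with probability one, however the responses are generated.

We call a set or function \emph{definable} if it is definable with parameters in the structure $\R_{\mathrm{an},\exp}$.
This covers everything described by first-order formulas in polynomials and the exponential function.
The structure is o-minimal and admits analytic cell decomposition \citep{DM94}.
We use the following standard consequences \citep[Chapters 3, 4 and 6]{Dries98}.
\begin{itemize}
\item[(D1)] A definable set is a finite union of connected analytic submanifolds. If its interior is empty, its closure has measure zero.
\item[(D2)] From a definable family of nonempty sets indexed by a nonempty open set, one can select elements by a map that is analytic on some open ball.
\item[(D3)] A definable map does not increase dimension, and it preserves dimension if its fibers are finite.
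\end{itemize}

A \emph{persistent tie} is a pair of analytic maps $\beta,\tb:\Omega\to\R^p$ on an open ball $\Omega\subset\R^{n\times s}$ such that, for every $Z\in\Omega$, the matrix $X$ has full column rank and $\beta(Z)$, $\tb(Z)$ are stationary points of $l^*$ with equal values.
A tilde on any quantity indicates evaluation at $\tb$.
Finally, let
\begin{equation*}
 P(\beta):=MW(\beta)XJ(\beta)^{-1}\in\R^{n\times p},
\end{equation*}
and let $Q(\beta)$ consist of the last $s$ columns of $P(\beta)$.

\begin{proof}[Proof of Theorem \ref{the:main}]
There are finitely many response vectors, so we may fix $y$.
The matrices $Z$ for which $X$ is rank deficient form a closed null set, which we include in $\cN$.
For any other $Z$, let $\cC(Z)$ be the set of stationary points if (a), (b) or (d) holds, and the set of local maximizers otherwise.

The set of $Z$ for which $l^*$ is not injective on $\cC(Z)$ is definable.
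Suppose that it has an interior point.
By (D2), there is a persistent tie such that $\beta(Z)$ and $\tb(Z)$ are distinct points of $\cC(Z)$ for all $Z\in\Omega$.
Lemma \ref{lem:split} gives $Q(\beta)=Q(\tb)$.
Under (a) this contradicts Lemma \ref{lem:concave}(i), and under (b) with $p\ge3$ it contradicts Lemma \ref{lem:concave}(ii).
Condition (b) with $p=2$ implies (c).
Thus Lemma \ref{lem:fixed} applies in all remaining cases and gives a point of $\Omega$ at which $W(\tb)$ is a scalar multiple of $W(\beta)$.
There $P(\beta)=P(\tb)$, which again contradicts Lemma \ref{lem:concave}(i).

By (D1), $l^*$ is therefore injective on $\cC(Z)$ for all $Z$ outside a closed null set.
The set $\cC(Z)$ is a finite union of connected manifolds.
On each of them $l^*$ is constant, because its gradient vanishes.
Hence $\cC(Z)$ is finite.
A global maximizer exists by \citet[Theorem 1]{OT23}, and it is unique by injectivity.
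\end{proof}

\begin{lemma}
\label{lem:split}
Every persistent tie satisfies $r\gamma^{\top}=\tilde r\tg^{\top}$ and $Q(\beta)=Q(\tb)$ on $\Omega$.
\end{lemma}
\begin{proof}
We have $\exp\{2l^*(\beta)\}=F(Z,e^{\eta})$, where the exponential is taken entrywise and $F$ is the rational function
\begin{equation*}
 F(Z,E):=\left|X^{\top}M\diag\left\{\frac{E_i}{(1+E_i)^2}\right\}X\right|\,\prod_{i=1}^n\frac{E_i^{2y_i}}{(1+E_i)^{2m_i}}.
\end{equation*}
Its partial derivatives at $E=e^{\eta}$ satisfy
\begin{equation}
\label{eq:partials}
 \frac{E_i}{2F}\frac{\partial F}{\partial E_i}=r_i,
 \qquad
 \frac{1}{2F}\frac{\partial F}{\partial z_{ij}}=Q_{ij}(\beta).
\end{equation}
Let $\cF$ be the field of fractions of the ring of real analytic functions on $\Omega$.
The tie is the identity
\begin{equation}
\label{eq:tie}
 F(Z,e^{\eta})=F(Z,e^{\te})\quad\text{in }\cF.
\end{equation}
Fix $i,j$, and let $D$ be differentiation with respect to $z_{ij}$ on $\cF$.
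Then $D\eta=XD\beta+\gamma_je_i$, where $e_i$ is the $i$-th unit vector.
Since $X^{\top}r=0$, we have $r^{\top}D\eta=r_i\gamma_j$.
Applying $D$ to \eqref{eq:tie} and using \eqref{eq:partials}, we obtain
\begin{equation}
\label{eq:envelope}
 r_i\gamma_j+Q_{ij}(\beta)=\tilde r_i\tg_j+Q_{ij}(\tb).
\end{equation}

Now apply Lemma \ref{lem:ax} to the $2n$ functions $\eta_k$, $\te_k$.
It gives an $\R$-linear derivation $\delta$ of $\cF$ that annihilates all entries of $Z$ and satisfies
\begin{equation*}
 \delta e^{\eta_k}=(\delta\eta_k+D\eta_k)e^{\eta_k},
 \qquad
 \delta e^{\te_k}=(\delta\te_k+D\te_k)e^{\te_k}
 \qquad(k=1,\dots,n).
\end{equation*}
Every derivation obeys the chain rule for rational functions.
Applying $\delta$ to \eqref{eq:tie} therefore gives
\begin{equation*}
 r^{\top}(\delta\eta+D\eta)=\tilde r^{\top}(\delta\te+D\te).
\end{equation*}
Because $\delta X=0$, we have $r^{\top}\delta\eta=r^{\top}X\delta\beta=0$, and likewise $\tilde r^{\top}\delta\te=0$.
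Thus $r_i\gamma_j=\tilde r_i\tg_j$.
Subtracting this from \eqref{eq:envelope} proves the second identity.
\end{proof}

\begin{lemma}
\label{lem:concave}
Let $X$ have full column rank, and let $\beta$, $\tb$ be stationary points of $l^*$.
Then $\beta=\tb$ in each of the following cases:
\begin{itemize}
\item[\textup{(i)}] $P(\beta)=P(\tb)$;
\item[\textup{(ii)}] $X_0=1_n$, $p\ge3$, $Q(\beta)=Q(\tb)$ and $l^*(\beta)=l^*(\tb)$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (i) we regard $X_0$ as empty, so that $Q=P$.
In both cases, let $Q$ denote the fixed matrix $Q(\beta)=Q(\tb)$.
It satisfies $Q^{\top}X=(0,I_s)$.
For $b\in\R^p$ put $A(b):=MW(b)$.
The columns of $A(b)^{-1}Q(b)$ lie in the column space of $X$, and $\{Q-Q(b)\}^{\top}X=0$.
This gives the Gauss--Markov inequality
\begin{equation*}
 Q^{\top}A(b)^{-1}Q-Q(b)^{\top}A(b)^{-1}Q(b)=\{Q-Q(b)\}^{\top}A(b)^{-1}\{Q-Q(b)\}\succeq0.
\end{equation*}
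The matrix $Q(b)^{\top}A(b)^{-1}Q(b)$ is the lower right $s\times s$ block of $J(b)^{-1}$.
Its determinant is $S(b)/|J(b)|$, where $S(b):=1$ in case (i) and $S(b):=\sum_im_iw(x_i^{\top}b)$ in case (ii).
Consequently,
\begin{equation}
\label{eq:minorant}
 l^*(b)\ge\Theta(b):=l(b)+\frac12\log S(b)-\frac12\log|Q^{\top}A(b)^{-1}Q|,
\end{equation}
with equality at $b=\beta$ and at $b=\tb$.
Both points minimize $l^*-\Theta$, so both are stationary for $\Theta$.

By the Binet--Cauchy formula,
\begin{equation*}
 |Q^{\top}A(b)^{-1}Q|=\sum_{I}|Q_I|^2\prod_{i\in I}\frac{1}{m_iw(x_i^{\top}b)},
\end{equation*}
where $I$ runs over the sets of $s$ rows and $Q_I$ is the corresponding submatrix.
The function $1/w$ is log-convex, and sums and products of log-convex functions are log-convex.
Hence the last term of $\Theta$, with its minus sign, is concave.
In case (i), $\Theta$ is then strictly concave because $l$ is, and $\beta=\tb$ follows.

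In case (ii), Lemma \ref{lem:total} gives $\theta:=1/\{2S(\beta)\}\le1$.
The concavity of the logarithm yields
\begin{equation*}
 \Theta(b)\le\Theta_1(b):=l(b)+\frac12\log S(\beta)+\theta\{S(b)-S(\beta)\}-\frac12\log|Q^{\top}A(b)^{-1}Q|,
\end{equation*}
and the two sides have the same value and gradient at $\beta$.
Since $w''=w(1-6w)$, the Hessian of $l+\theta S$ is $-\sum_im_iw_i(1-\theta+6\theta w_i)x_ix_i^{\top}$, which is negative definite everywhere.
Thus $\beta$ is the unique maximizer of $\Theta_1$.
Since $\Theta_1(\tb)\ge\Theta(\tb)=l^*(\tb)=l^*(\beta)=\Theta_1(\beta)$, we conclude that $\tb=\beta$.
\end{proof}

\begin{lemma}
\label{lem:fixed}
Let $p\ge2$ and let $(\beta,\tb)$ be a persistent tie.
Assume either \textup{(d)}, or \textup{(c)} with $X_0=1_n$, or \textup{(c)} with $\beta(Z)$ a local maximizer for every $Z\in\Omega$.
Then $W(\tb)$ is a scalar multiple of $W(\beta)$ at some point of $\Omega$.
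\end{lemma}
\begin{proof}
After shrinking $\Omega$ and reordering the columns of $Z$, we are in one of two cases:
\begin{equation*}
 \text{Case 1: }(\beta_p,\tb_p)\ne(0,0)\text{ throughout }\Omega;
 \qquad
 \text{Case 2: }\gamma=\tg=0\text{ throughout }\Omega.
\end{equation*}
Let $U=(u_1,\dots,u_n)^{\top}$ consist of the first $p-1$ columns of $X$, and put $x_i(t):=(u_i^{\top},t)^{\top}$.
Shrinking $\Omega$ to avoid finitely many proper algebraic sets, we may assume that $z_1,\dots,z_n$ are distinct and that, for every set $T$ of rows,
\begin{equation}
\label{eq:generic}
 \rank U_T=\min\{|T|,\rank X_{0,T}+s-1\},
 \qquad
 \rank X_T=\min\{|T|,\rank X_{0,T}+s\}.
\end{equation}

The last column of $J^{-1}$ has a positive last entry.
By the last column of the identity $Q(\beta)=Q(\tb)$, there are therefore $b,\tilde b\in\R^{p-1}$ and $\kappa>0$, depending on $Z$, such that
\begin{equation}
\label{eq:row}
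 w\{x_i(t)^{\top}\beta\}(t-u_i^{\top}b)=\kappa\,w\{x_i(t)^{\top}\tb\}(t-u_i^{\top}\tilde b)
\end{equation}
holds at $t=x_{ip}$ for every $i$.
For fixed $U$, these equations involve the $4p-1$ parameters $(\beta,\tb,b,\tilde b,\kappa)$.
By Lemma \ref{lem:count} and Fubini's theorem, for almost every $Z\in\Omega$ there is a set $T$ of at least $n-4p+1\ge p-1$ rows for which \eqref{eq:row} holds for all $t$.
Comparing the zeros of the two sides gives
\begin{equation}
\label{eq:trivial}
 u_i^{\top}b=u_i^{\top}\tilde b,
 \qquad
 w\{x_i(t)^{\top}\beta\}=\kappa\,w\{x_i(t)^{\top}\tb\}
 \qquad(i\in T,\ t\in\R).
\end{equation}
In Case 1, the second identity forces both $\beta_p$ and $\tb_p$ to be nonzero, and maximizing over $t$ gives $\kappa=1$.
Since $w(t)$ is a strictly decreasing function of $|t|$, there is $\lambda\in\{1,-1\}$ with
\begin{equation}
\label{eq:sign}
 \tb_p=\lambda\beta_p,
 \qquad
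 x_i^{\top}\tb=\lambda x_i^{\top}\beta\quad(i\in T).
\end{equation}

First, assume (c).
By \eqref{eq:generic}, $U_T$ has full column rank.
In Case 1, \eqref{eq:sign} gives $\tb=\lambda\beta$, so $W(\tb)=W(\beta)$.
In Case 2, the claim is immediate if $X_0=1_n$.
Otherwise, \eqref{eq:trivial} gives $b=\tilde b$, and \eqref{eq:row} gives $w_i=\kappa\tilde w_i$ for every $i$ with $P_{ip}(\beta)\ne0$.
It remains to show that $P_{ip}(\beta)$ cannot vanish on an open subset of $\Omega$; we can then choose $Z$ so that all these $n$ entries are nonzero.

Suppose that it does vanish on an open set, and let $V(Z)$ be the value of $l^*$ at $\beta(Z)$.
Write $t=x_{ip}$, and use dots for total derivatives in $t$ and subscripts for partial derivatives.
On that set $\dot V=r_i\beta_p+P_{ip}(\beta)=0$.
Differentiating the stationarity condition gives $l^*_{\beta t}=-l^*_{\beta\beta}\dot\beta$.
Since $\beta$ is a local maximizer, we obtain
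\begin{equation*}
 0=\ddot V=l^*_{tt}-\dot\beta^{\top}l^*_{\beta\beta}\dot\beta\ge l^*_{tt}.
\end{equation*}
For fixed $\beta$ with $\beta_p=0$, however, $l^*$ equals a constant plus $\frac12\log\sigma(t)$, where $\sigma(t)$ is the weighted residual sum of squares of the last column of $X$ regressed on $U$.
The quadratic $\sigma$ has zero derivative at $x_{ip}$.
Its leading coefficient is positive, because $U$ keeps full column rank without row $i$, so that $e_i$ is not in its column space.
Hence $l^*_{tt}>0$, a contradiction.

Next, assume (d).
Then $|T|\ge p$, so \eqref{eq:generic} shows that
\begin{equation}
\label{eq:kernel}
 X_Tv=0\quad\text{implies that the last $s$ coordinates of $v$ vanish.}
\end{equation}
Let $H$ consist of the last $s$ columns of $J^{-1}$.
The identity $Q(\beta)=Q(\tb)$ reads $w_ix_i^{\top}H=\tilde w_ix_i^{\top}\tilde H$.
Together with \eqref{eq:trivial}, it gives $X_T(\kappa H-\tilde H)=0$.
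By \eqref{eq:kernel}, the lower $s\times s$ block of $\tilde H$ is $\kappa$ times that of $H$.
Cancelling this invertible block, we obtain
\begin{equation}
\label{eq:cell}
 w_i(z_i-a_i)=\kappa\tilde w_i(z_i-\tilde a_i)\qquad(i=1,\dots,n),
\end{equation}
where $a_i,\tilde a_i\in\R^s$ depend on $i$ only through the $i$-th row of $X_0$.
Call a maximal set of observations sharing a row of $X_0$ a \emph{cell}.
In Case 2, $w_i$ and $\tilde w_i$ are constant on each cell.
Subtracting \eqref{eq:cell} for two members of a cell gives $w_i=\kappa\tilde w_i$, as required.

In Case 1, we have $\kappa=1$, and \eqref{eq:sign} and \eqref{eq:kernel} give $\tg=\lambda\gamma\ne0$.
Thus $r=\lambda\tilde r$ by Lemma \ref{lem:split}.
With $\tau_i:=2\pi_i-1$, formula \eqref{eq:r} becomes $2r_i=2y_i-1-(1+h_i)\tau_i$.
If $\lambda=-1$, any $i\in T$ satisfies $2(2y_i-1)=(h_i-\tilde h_i)\tau_i$, which is impossible because the right-hand side has absolute value less than $1$.
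Hence $\lambda=1$ and $(1+h_i)\tau_i=(1+\tilde h_i)\tilde\tau_i$, so $\eta_i$ and $\te_i$ have the same sign for every $i$.

On each cell, $\te_i-\eta_i$ is a constant, say $2c$.
Suppose that $c\ne0$ for some cell.
For its members, $t_i:=\eta_i+c$ is nonzero by the preceding sign property, and \eqref{eq:cell} can be solved as
\begin{equation*}
 z_i=\frac{a_i+\tilde a_i}{2}+\frac{w_i+\tilde w_i}{w_i-\tilde w_i}\,\frac{a_i-\tilde a_i}{2},
 \qquad
 \frac{w_i+\tilde w_i}{w_i-\tilde w_i}=\frac{R(t_i)}{\sinh c},
 \qquad
 R(t):=\frac{1+\cosh c\cosh t}{\sinh t}.
\end{equation*}
As the $z_i$ are distinct, so are the $t_i$.
Moreover, $t_i-\gamma^{\top}z_i$ is constant on the cell.
Thus all its $t_i$ solve one equation of the form $t-c_1R(t)=c_2$.
The function $R$ is odd, and on $(0,\infty)$ it is positive, decreasing and strictly convex.
If $c_1\ge0$, the equation has at most one solution on each half-line.
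If $c_1<0$, all solutions have the sign of $c_2$, and on that half-line the left-hand side is strictly convex or strictly concave.
In either case there are at most two solutions, whereas the cell has at least three members.
Therefore $\te=\eta$, and the proof is complete.
\end{proof}

The next proposition shows that some exceptional set, and some condition on $X_0$, are necessary.

\begin{proposition}
\label{prop:example}
For every sufficiently large $N$, let $X_0$ consist of the indicators of two groups of sizes $2$ and $6N$, and let $s=1$ and all $m_i=1$.
There are a response vector and a nonempty open set of $Z$ on which $l^*$ has at least two global maximizers.
\end{proposition}
\begin{proof}
In the first group take $(z_1,y_1)=(4,1)$ and $(z_2,y_2)=(-4,0)$.
In the second group take $2N$ successes and $N$ failures at $z=1$, and $N$ successes and $2N$ failures at $z=-1$.
Allow each $z_i$ to be perturbed by less than $1/N$.
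Write $\beta=(\alpha_1,\alpha_2,\gamma)^{\top}$ and put $t=(\eta_1+\eta_2)/2$, $d=z_1-z_2$ and $C=\cosh(\gamma d/2)$.
Let $S_2=\sum_{i>2}w_i$ and $I_2=\min_a\sum_{i>2}w_i(z_i-a)^2$.
Then
\begin{equation*}
 |J|=S_2w_1w_2\{4I_2(1+C\cosh t)+d^2\},
 \quad
 \pi_1(1-\pi_2)=e^{\gamma d/2}\sqrt{w_1w_2},
 \quad
 \sqrt{w_1w_2}=\frac{1}{2(C+\cosh t)}.
\end{equation*}
For fixed $(\alpha_2,\gamma)$, it follows that
\begin{equation*}
 l^*=\text{const}-2\log(C+\cosh t)+\frac12\log\{4I_2(1+C\cosh t)+d^2\}.
\end{equation*}
This is even in $t$.
Its derivative with respect to $\cosh t$ is positive at $\cosh t=1$ if
\begin{equation}
\label{eq:break}
 I_2(C-4)(C+1)>d^2.
\end{equation}
A maximizer satisfying \eqref{eq:break} thus has $t\ne0$, and changing the sign of $t$ gives another maximizer.

Take any sequence of such designs and maximizers with $N\to\infty$, and let $l_2(\alpha_2,\gamma)$ be the log-likelihood of the second group.
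The difference $l^*-l_2$ is at most $O(\log N)$ everywhere and is bounded below at $\beta=(0,0,\log2)^{\top}$.
Hence $l_2\ge l_2(0,\log2)-O(\log N)$ at the maximizers.
The concave functions $l_2/N$ converge locally uniformly to a function with unique maximizer $(0,\log2)$, so $(\alpha_2,\gamma)\to(0,\log2)$.
Then $I_2\to\infty$, $d\to8$ and $C\to\cosh(4\log2)>8$.
Therefore \eqref{eq:break} holds at all maximizers of all these designs once $N$ is large.
\end{proof}

Thus three cannot be replaced by two in condition (d).
The column space in this example contains $1_n$, so the exceptional set under (a) and (b) can also contain designs of full column rank.
Differentiating a tie with respect to the data, as in \eqref{eq:envelope}, is the idea behind the criterion of \citet{Cox20}.
The separation of its two terms in Lemma \ref{lem:split} is what allows $p$ to be as large as $n$.
We do not claim that the other constants in (c) and (d) are optimal.
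Our proof does not cover the model with an intercept, one slope and $3\le n\le7$.

\section{Uniqueness for other link functions}
\label{sec:other}

Now let $\pi_i=G(\eta_i)$ and $w=(G')^2/\{G(1-G)\}$ in \eqref{eq:pll}.
We consider the probit and complementary log-log links, for which
\begin{equation*}
 G(t)=\Phi(t),\quad w(t)=\frac{\phi(t)^2}{\Phi(t)\Phi(-t)}
 \qquad\text{and}\qquad
 G(t)=1-\exp(-e^t),\quad w(t)=\frac{e^{2t}}{\exp(e^t)-1},
\end{equation*}
respectively.
Here $\phi$ is the standard normal density and $\Phi$ is its distribution function.
For these links the maximizers of $l^*$ are not the bias-reduced estimates, but they exist whenever $X$ has full column rank (\citealp[Section 3.2]{KF21}; \citealp[Proposition 3]{OT23}).
The function $\exp(2l^*)$ is no longer rational in $e^{\eta}$, so the proof of Lemma \ref{lem:split} does not apply.
We obtain uniqueness at the price of a sample size of order $p^2$.

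\begin{proposition}
\label{prop:other}
Assume that $n\ge p^2+4p$ and that $X_0$ keeps full column rank after the deletion of any $p^2+3p$ rows.
For the probit and complementary log-log links, for every $Z$ outside a closed null set and every $y$, the function $l^*$ has finitely many local maximizers and takes distinct values at them.
In particular, it has exactly one global maximizer.
\end{proposition}
\begin{proof}
The proof of Lemma \ref{lem:concave}(i) uses only the strict concavity of $l$ and the log-convexity of $1/w$.
For the probit link, both follow from $-1<(\log\Phi)''<0$ \citep{Sam53}.
For the complementary log-log link, $1/w(t)=\sum_{k\ge1}e^{(k-2)t}/k!$ is log-convex, $\log\{1-G(t)\}=-e^t$ is strictly concave, and $(\log G)'(t)=e^t/\{\exp(e^t)-1\}$ is strictly decreasing.
Thus Lemma \ref{lem:concave}(i) holds for both links.

The real field expanded by $\exp$ and $\Phi$ is o-minimal \citep{Wil99}.
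In any such structure, (D1)--(D3) hold with $C^2$ in place of analytic \citep[Chapter 7]{Dries98}.
As in the proof of Theorem \ref{the:main}, it suffices to take a $C^2$ persistent tie of local maximizers and show that $W(\tb)$ is a scalar multiple of $W(\beta)$ somewhere.
We use the notation and the two cases from the proof of Lemma \ref{lem:fixed}, and we again assume \eqref{eq:generic}.

In Case 2, the identity \eqref{eq:envelope} holds with $r_i$ the partial derivative of $l^*$ with respect to $\eta_i$, and it gives $Q(\beta)=Q(\tb)$ directly.
Our assumptions imply (c), and the argument for Case 2 under (c) applies to any positive definable analytic $w$.

In Case 1, put $\ell_i=y_i\log G+(m_i-y_i)\log(1-G)$ and
\begin{equation*}
 f_i(t;\beta,J):=\ell_i\{x_i(t)^{\top}\beta\}+\frac{m_i}{2}\,w\{x_i(t)^{\top}\beta\}\,x_i(t)^{\top}J^{-1}x_i(t).
\end{equation*}
Differentiating the tie with respect to $x_{ip}$ and using stationarity, we see that the derivative in $t$ of $f_i(t;\beta,J)-f_i(t;\tb,\tilde J)$ vanishes at $t=x_{ip}$.
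The parameters $(\beta,\tb,J,\tilde J)$ have $p^2+3p$ free entries.
By Lemma \ref{lem:count}, for almost every $Z\in\Omega$ this difference is constant in $t$ for all $i$ in a set $T$ of at least $n-p^2-3p\ge p$ rows.
Lemma \ref{lem:links} then gives \eqref{eq:sign}, where $\lambda=-1$ is possible only for the probit link, whose $w$ is even.
Since $X_T$ has full column rank, $\tb=\lambda\beta$, and hence $W(\tb)=W(\beta)$.
\end{proof}

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\setcounter{theorem}{0}

\section{Auxiliary lemmas for Theorem \ref{the:main} and Proposition \ref{prop:other}}

The first lemma is a form of the linear independence argument of \citet{Ax71}, which \citet{Kir10} also used to construct derivations.
We give a direct proof of the version that we need.

\begin{lemma}
\label{lem:ax}
Let $\cF$ be the field of fractions of the ring of real analytic functions on an open ball with coordinates $\xi_1,\dots,\xi_d$, and put $D_a=\partial/\partial\xi_a$.
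For any analytic functions $f_1,\dots,f_N$ on the ball and any $D\in\{D_1,\dots,D_d\}$, there is an $\R$-linear derivation $\delta$ of $\cF$ such that
\begin{equation*}
 \delta\xi_a=0\quad(a=1,\dots,d),
 \qquad
 \delta e^{f_j}=(\delta f_j+Df_j)e^{f_j}\quad(j=1,\dots,N).
\end{equation*}
\end{lemma}
\begin{proof}
Put $E_j=e^{f_j}$.
On the $\cF$-vector space of $\R$-linear derivations of $\cF$, define the $\cF$-linear map
\begin{equation*}
 \Lambda(\delta):=\left(\frac{\delta E_j}{E_j}-\delta f_j\right)_{j=1}^N\in\cF^N.
\end{equation*}
We have $\Lambda(D_a)=0$, and direct calculation gives $\Lambda(D_a\delta-\delta D_a)=D_a\Lambda(\delta)$.
The image of $\Lambda$ is therefore stable under every $D_a$.
If $v$ belongs to its basis in reduced row echelon form, then $D_av$ lies in the image and has zeros in all pivot positions, so $D_av=0$.
Thus the image is the $\cF$-span of a subspace $L\subset\R^N$.

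We claim that $g:=\sum_jc_jf_j$ is constant for every $c\in\R^N$ orthogonal to $L$.
For such $c$, every $\R$-linear derivation satisfies
\begin{equation}
\label{eq:log}
 \delta g=\sum_{j=1}^Nc_j\frac{\delta E_j}{E_j}.
\end{equation}
Suppose that $g$ is not constant.
Then it is transcendental over $\R$.
Complete it to a transcendence basis $\{g\}\cup B$ of $K:=\R(g,E_1,\dots,E_N)$, and put $k=\R(B)$.
In characteristic zero, the derivation $d/dg$ of $k(g)$ extends uniquely to the finite extension $K$, and further to a derivation $\delta$ of $\cF$.
By the Newton--Puiseux theorem, $K$ embeds over $k$ in a field of Laurent series $\bar k((u))$ in such a way that $g=u^{-q}$ for an integer $q\ge1$.
By uniqueness, $\delta$ acts on $K$ as $-q^{-1}u^{q+1}\,d/du$.
Each $\delta E_j/E_j$ then has order at least $q$ in $u$, whereas $\delta g=1$.
This contradicts \eqref{eq:log} and proves the claim.

It follows that $\sum_jc_jDf_j=0$ for all $c$ orthogonal to $L$.
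Hence $(Df_j)_j=\Lambda(\delta_0)$ for some $\delta_0$, and $\delta:=\delta_0-\sum_a(\delta_0\xi_a)D_a$ has the required properties.
\end{proof}

\begin{lemma}
\label{lem:total}
In the logistic model, let $X$ have full column rank and contain the column $1_n$, and let $p\ge3$.
Then $S:=\sum_im_iw_i\ge1/2$ at every stationary point of $l^*$.
\end{lemma}
\begin{proof}
Suppose that $S<1/2$.
Leverages do not decrease when columns are added, so $h_i\ge m_iw_i/S$.
Hence $k_i:=h_i-2m_iw_i$ satisfies $0\le k_i\le1-2w_i$ and $\sum_ik_i=p-2S$.
Put
\begin{equation*}
 t_i=|\eta_i|,\qquad
 \varepsilon_i=\frac{1}{1+e^{t_i}},\qquad
 \varphi_i=t_i\left(\tfrac12-\varepsilon_i\right),
\end{equation*}
so that $w_i=\varepsilon_i(1-\varepsilon_i)$.
From $r^{\top}\eta=0$ and $(y_i-m_i\pi_i)\eta_i\le m_i\varepsilon_it_i$, we obtain $\sum_ih_i\varphi_i\le\sum_im_i\varepsilon_it_i$.
Therefore
\begin{equation}
\label{eq:radial}
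 \sum_ik_i\varphi_i\le\sum_im_iw_i\left(t_ie^{-t_i}+\frac{2t_i}{1+e^{t_i}}\right)\le S.
\end{equation}
Here we used $te^{-t}\le1/e<2/5$ and $t/(1+e^t)\le3/10$.
The latter holds because the minimum of $1+e^t-10t/3$ is $\{13-10\log(10/3)\}/3>0$.

Next, $\tau_i:=1-2\varepsilon_i$ satisfies $\tau_i^2=1-4w_i$ and $\varphi_i=\tau_i\operatorname{artanh}\tau_i\ge\tau_i^2+\tau_i^4/3$.
If $w_i\ge1/8$, then $(1-2w_i)(1-\varphi_i)\le(1-2w_i)4w_i\le3w_i$.
If $w_i<1/8$, then $\tau_i^4>1/4$ and
\begin{equation*}
 (1-2w_i)(1-\varphi_i)-3w_i\le(1-2w_i)\left(4w_i-\tfrac1{12}\right)-3w_i=-8w_i^2+\tfrac76w_i-\tfrac1{12}<0,
\end{equation*}
since this quadratic has negative discriminant.
Thus $k_i(1-\varphi_i)\le3w_i\le3m_iw_i$ for all $i$, the case $\varphi_i>1$ being trivial.
Summing and adding \eqref{eq:radial} gives $p-2S\le4S$.
Hence $p\le6S<3$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:count}
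Let $g_1,\dots,g_n:\R\times\Gamma\to\R$, where $\Gamma\subset\R^d$, be analytic in the first argument and definable in one o-minimal expansion of the real field.
For almost every $t\in\R^n$, the following holds.
If $\theta\in\Gamma$ satisfies $g_i(t_i,\theta)=0$ for all $i$, then $g_i(\cdot,\theta)$ vanishes identically for at least $n-d$ indices $i$.
\end{lemma}
\begin{proof}
For a set $I$ of $d+1$ indices, consider the pairs $((t_i)_{i\in I},\theta)$ such that $g_i(\cdot,\theta)\not\equiv0$ and $g_i(t_i,\theta)=0$ for all $i\in I$.
A nonzero definable analytic function on $\R$ has finitely many zeros.
These pairs therefore form a definable set with finite fibers over $\Gamma$.
By (D3), its projection to $\R^I$ has dimension at most $d$, and hence measure zero.
Taking the union over $I$ proves the claim.
\end{proof}

\begin{lemma}
\label{lem:links}
For either link of Section \ref{sec:other}, let $\ell=y\log G+(m-y)\log(1-G)$, where $m\ge1$ and $0\le y\le m$.
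Let $\eta$, $\te$ be affine functions of $t$, not both constant, and let $A$, $\tilde A$ be quadratic polynomials in $t$ with positive leading coefficients.
If $\ell(\eta)+w(\eta)A$ and $\ell(\te)+w(\te)\tilde A$ differ by a constant, then either $\te=\eta$, or the link is probit and $\te=-\eta$.
\end{lemma}
\begin{proof}
If $\eta$ is constant, $\ell(\eta)+w(\eta)A$ is unbounded above.
Otherwise $w(\eta)A\to0$ as $|t|\to\infty$, and the sum is bounded above.
Hence both $\eta$ and $\te$ are nonconstant, and $\ell(\eta)-\ell(\te)$ has the same finite limit as $t\to\infty$ and as $t\to-\infty$.

For the probit link, at each end of the line $\ell(\eta)=-k(\eta^2/2+\log|t|)+O(1)$ with $k\in\{y,m-y\}$.
The same holds for $\te$ with some $\tilde k$.
Choose an end with $k>0$.
The coefficients of $\log|t|$ give $\tilde k=k$, and those of $t^2$ and $t$ then give $\te=\pm\eta$.

For the complementary log-log link, $\ell(v)=-(m-y)e^v+o(1)$ as $v\to\infty$, and $\ell(v)=yv+o(1)$ as $v\to-\infty$.
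If $y<m$, the exponential growth forces $\eta$ and $\te$ to tend to $\infty$ at the same end, with $e^{\eta}-e^{\te}$ bounded there.
This gives $\te=\eta$.
If $y=m$, both must tend to $-\infty$ at the same end.
The limit of $\ell(\eta)-\ell(\te)$ at the other end is $0$, so $m(\eta-\te)\to0$ at the first end, and again $\te=\eta$.
\end{proof}

\end{document}
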